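\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\SGa}{\mathrm{SGa}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[Particles for symmetric Gamma process mixtures]{On the number of particles needed for symmetric Gamma process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
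In this article, we study the particle approximation behind the Gibbs sampler of Naulet and Barat, in Gaussian mean regression with $n$ observations and known variance. For any bounded kernel, the posterior with $p$ particles merges with the exact posterior when $p\gg n^2\epsilon_n^2\log n$, where $\epsilon_n$ is the rate in the prior mass condition. For location-modulation mixtures and $\beta$-H\"older functions of $d$ variables, this is $n^{1+d/(2\beta+d)}$ up to logarithms. On a regular design, we prove that this exponent cannot be lowered. With polynomially fewer particles, there is a H\"older function at which, along a subsequence, the two posteriors become mutually singular and lie nearly as far apart as the minimax rate. This holds for an explicit compactly supported mother function, and for the Gaussian one if the prior on frequencies has a light enough polynomial tail. Near minimax contraction is already achieved with $n$ times fewer particles.
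\end{abstract}

\maketitle

\section{Introduction}

A flexible way of putting a prior on a regression function, developed by \citet{Wolpert2011}, is to write it as a mixture
\begin{equation}\label{eq:mixture}
f^Q(\cdot)=\int_{\X}K_\theta(\cdot)\,Q(d\theta),
\end{equation}
where $(K_\theta)$ is a family of kernels and $Q$ is a signed L\'evy random measure. When $Q$ is a symmetric Gamma process, \citet{NB} give both a Gibbs sampler and posterior contraction rates. These two contributions concern different distributions. The rates, like the later ones of \citet{NR}, are for the exact posterior. The sampler targets the posterior obtained when $Q$ is replaced by a measure $Q_p$ made of $p$ particles drawn from a P\'olya urn. The link between the two is a limit theorem for the prior as $p\to\infty$. The choice of $p$ is left to an empirical rule, and the univariate simulations use $p=150$ for both $n=128$ and $n=1024$ observations.

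Finite approximations of random measures are usually assessed through the total variation distance between the two marginal laws of the data. See \citet{IJ} and \citet{Campbell} for upper bounds, and \citet{Nguyen} for upper and lower bounds. For $Q_p$, we shall see that this distance is $O(\sqrt{n/p})$. This criterion is an average over the prior, however. It says little at a fixed regression function, whose neighbourhoods may have exponentially small prior mass. For sparse Gaussian process approximations, both the distance to the exact posterior \citep{Burt} and the contraction rate \citep{Nieman} have been studied. We know of no result of either kind for $Q_p$.

In the first part of the paper, we prove that $p\gg n^2\epsilon_n^2\log n$ particles reproduce the exact posterior up to an error $o(n^{-1/2})$. Here $\epsilon_n$ is the rate in the usual prior mass condition. The errors are normal with known variance, while the design, the base measure and the bounded kernel are arbitrary.

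The second part shows how little this can be improved. We consider the location-modulation mixtures of \citet{NB}, a regular design and $\beta$-H\"older functions of $d$ variables. With $\gamma=d/(2\beta+d)$, the sufficient number of particles is $n^{1+\gamma}$ up to logarithms. We show that with $n^{1+\gamma-\delta}$ particles the two posteriors can concentrate on disjoint half-spaces, at a distance close to the minimax rate. We prove this for a compactly supported mother function, and for the Gaussian one under a tail condition that depends on $\delta$. For every admissible mother function, $n^{1-\delta}$ particles are too few. In contrast, $n^\gamma$ particles give a nearly minimax contraction rate. So an approximate posterior can have the right rate, pass the marginal criterion, and still be asymptotically singular with respect to its target.

\section{Symmetric Gamma process mixtures and their particles}\label{sec:prior}

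Let $\alpha>0$ and let $F$ be a probability measure on a Polish space $\X$. We assume that $F$ has no atoms, which can be arranged by adding to $\theta$ a uniform coordinate that the kernel ignores. The scale parameter is set to one. The symmetric Gamma random measure is then $Q=\sum_ku_k\delta_{\theta_k}$, where the $(u_k,\theta_k)$ form a Poisson process with intensity $\nu\times F$, and
\[
\nu(du)=\alpha|u|^{-1}e^{-|u|}\,du .
\]
Its total variation norm $|Q|$ has the $\Ga(2\alpha,1)$ distribution.

\subsection{The particle approximation}

Let $\SGa(c,1)$ be the law with characteristic function $(1+x^2)^{-c}$. The measure of \citet[Theorem~1]{NB} is
\[
Q_p=\sqrt{T/p}\,\sum_{i=1}^pJ_i\,\delta_{X_i}.
\]
Here $T\sim\Ga(\alpha,1)$, the $J_i$ are i.i.d.\ $\SGa(1,1)$, $(X_i)$ is a P\'olya urn sequence with base measure $\alpha F$, and these three objects are independent.

Let $X_1^*,\dots,X_\kappa^*$ be the distinct values in the urn and $n_1,\dots,n_\kappa$ their multiplicities. Grouping the particles gives, in distribution,
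\begin{equation}\label{eq:clusters}
Q_p=\sum_{j=1}^\kappa\sqrt{2TG_j/p}\;U_j\,\delta_{X_j^*},
\end{equation}
where, given the urn, the variables $G_j\sim\Ga(n_j,1)$ and $U_j\sim\mathrm N(0,1)$ are independent. We write $G=\sum_jG_j\sim\Ga(p,1)$.

\subsection{A coupling}\label{sec:coupling}

Let $(t_k,\theta_k)$ be a Poisson process with intensity $\alpha t^{-1}e^{-t}dt\,F(d\theta)$, and let $T=\sum_kt_k$. Given this process, draw independently $u_k\sim\mathrm N(0,2t_k)$, and $X_1,\dots,X_p$ from $T^{-1}\sum_kt_k\delta_{\theta_k}$. Say that atom $k$ is \emph{missed} if $\theta_k$ is none of the $X_i$. Set
\[
Q=\sum_ku_k\delta_{\theta_k},\qquad
\widetilde Q=\sum_{k\text{ not missed}}u_k\delta_{\theta_k},\qquad
S=\sum_{k\text{ not missed}}t_k .
\]
The next proposition is proved in Section~\ref{sec:proof-coupling}. Item (ii) rests on a known decomposition of the Dirichlet process; see \citet[equation~(3)]{FGW}.

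\begin{proposition}\label{pro:coupling}
Let $p>\alpha+1$, $V=S/T$ and $W=\widetilde Q/\sqrt S$. Let $G\sim\Ga(p,1)$ be independent of the construction above.
\begin{enumerate}
\item[(i)] $Q$ is the symmetric Gamma random measure, and for $x\ge0$,
\[
\E[e^{-xt_k}\mid Q]=\exp\{-(\sqrt{1+x}-1)|u_k|\}.
\]
\item[(ii)] $T$, $V$ and $W$ are independent, $V\sim\mathrm{Beta}(p,\alpha)$, and $\sqrt{TG/p}\,W$ has the law of $Q_p$.
\item[(iii)] $\E[T-S\mid S,W]\le\alpha S/(p-\alpha-1)$.
\item[(iv)] If $s_p=o(\sqrt p)$, the ratio of the densities of $TG/p$ and $S$ tends to one uniformly on $(0,s_p]$ as $p\to\infty$.
\item[(v)] $\E|Q-\sqrt{TG/p}\,W|\le C_\alpha\,p^{-1/2}$.
\end{enumerate}
\end{proposition}

Informally, $Q_p$ is $Q$ without its jumps smaller than $\sqrt{T/p}$. Under the prior, $T$ is of order one. Our lower bounds come from the fact that the data can force $T$ to be much larger.

\subsection{Location-modulation mixtures}

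For a mother function $g:\R^d\to\R$, these are the mixtures \eqref{eq:mixture} with
\[
K_\theta(x)=g(x-\mu)\cos\big(\xi\cdot(x-\mu)+\phi\big),
\]
where $\theta=(\xi,\mu,\phi)$ ranges over $\X=\R^d\times[-2,2]^d\times[0,\pi/2]$. A \emph{finite mixture} is a finite linear combination of these kernels.

\section{The number of particles}

\subsection{Notations}

\begin{itemize}
\item A function is identified with the vector of its values at the design points $x_1,\dots,x_n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\R^n$, and $\|f\|_{2,n}=n^{-1/2}\|f\|$.
\item $\mathcal C^\beta$ is the H\"older space of order $\beta>0$ on $[-1,1]^d$, and $\gamma=d/(2\beta+d)$.
\item The letters $c$, $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ involve constants that depend on neither $n$ nor $p$. In the proofs, $n$ is always large enough.
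\end{itemize}

\subsection{The model}

We observe $Y_i=f_0(x_i)+Z_i$ for $i=1,\dots,n$, where the $Z_i$ are i.i.d.\ $\mathrm N(0,1)$. We write $P_0$ and $\E_0$ for probability and expectation with respect to the data. Let $\Pi$ and $\Pi_p$ be the laws of $Q$ and $Q_p$, and also of the corresponding mixtures. The number $p=p_n$ may depend on $n$. The likelihood ratio and the two marginal likelihoods are
\[
\Lambda(f)=\exp\big\{\langle Z,f-f_0\rangle-\tfrac12\|f-f_0\|^2\big\},\qquad
\Ev=\int\Lambda\,d\Pi,\qquad\Ev_p=\int\Lambda\,d\Pi_p .
\]
We abbreviate $\Lambda(f^Q)$ to $\Lambda(Q)$.

The total variation distance between $\mathrm N(f,I)$ and $\mathrm N(f',I)$ is at most $\|f-f'\|$. For a bounded kernel, Proposition~\ref{pro:coupling}(v) therefore shows that the marginal laws of $Y$ under $\Pi$ and $\Pi_p$ are at distance $O(\sqrt{n/p})$.

\subsection{A general result}

\begin{theorem}\label{thm:general}
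Suppose that $\bar K=\sup_{\theta,x}|K_\theta(x)|<\infty$, and let the design be arbitrary. Let $\epsilon_n$ be a bounded sequence with $n\epsilon_n^2\to\infty$, such that
\[
\Pi(\|f-f_0\|_{2,n}\le\epsilon_n)\ge e^{-n\epsilon_n^2}
\qquad\text{and}\qquad
\frac{p}{n^2\epsilon_n^2\log n}\to\infty .
\]
Then $\Ev_p/\Ev\to1$ in $P_0$-probability. Moreover, there are couplings of $\Pi(\cdot\mid Y)$ and $\Pi_p(\cdot\mid Y)$ under which the probability of the event $|Q-Q_p|>(n\log n)^{-1/2}$ tends to zero in $P_0$-probability.
\end{theorem}

Outside this event, the two sampled regression functions differ by $o(n^{-1/2})$ in supremum norm.

\subsection{Supplementary assumptions}\label{sec:assumptions}

The remaining results are for location-modulation mixtures, under the following conditions.
\begin{itemize}
\item The design is the grid $N^{-1}\Z^d\cap(-1,1]^d$, so that $n=(2N)^d$.
\item $g$ is a non-negative Schwartz function with $g(0)>0$.
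\item Under $F$, the variables $\xi,\mu,\phi$ are independent, $\mu$ and $\phi$ are uniform, and $\xi$ has a density $\asymp(1+|\xi|)^{-a}$ for some $a>2d+1$.
\end{itemize}

Two mother functions play a special role. The first is the Gaussian $g(x)=e^{-|x|^2/2}$. The second is the \emph{bump} $g(x)=\prod_{i=1}^d\bar g(x_i)$, where $\bar g=e^{-1/\varphi}$ on $(-1,1)$ and $\bar g=0$ elsewhere. Here $\varphi$ is any smooth, positive, $1$-Lipschitz function on $(-1,1)$ that is constant near $0$ and equals $1-|x|$ near $\pm1$.

Both resulting priors meet the conditions of \citet[Section~5.4.2]{NB}, with a point mass as the prior on the variance. Their lower bound on the law of $\xi$ is to be read with $1+|\xi_0|$ in place of $|\xi_0|$.

\subsection{Results}

We first record what is sufficient. Item (i) follows from standard arguments and is included for comparison.

\begin{theorem}\label{thm:upper}
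Let $f_0\in\mathcal C^\beta$ and assume the conditions of Section~\ref{sec:assumptions}.
\begin{enumerate}
\item[(i)] If $n^\gamma\le p\le n^2$, both posteriors give the set $\{\|f-f_0\|_{2,n}\le n^{-\beta/(2\beta+d)}\log n\}$ a mass that tends to one in $P_0$-probability.
\item[(ii)] If $p\ge n^{1+\gamma}\log^2n$, the conclusions of Theorem~\ref{thm:general} hold.
\end{enumerate}
\end{theorem}

We say that the posteriors are \emph{$r_n$-separated} at $f_0$ if there are non-random unit vectors $e_n\in\R^n$ and numbers $c_n$ such that, with $\mathcal L_n(f)=n^{-1/2}\langle e_n,f\rangle$,
\begin{equation}\label{eq:separated}
\E_0\,\Pi\big(\mathcal L_n(f)\ge c_n+r_n\mid Y\big)\to1,\qquad
\E_0\,\Pi_p\big(\mathcal L_n(f)\le c_n\mid Y\big)\to1 .
\end{equation}
In that case their total variation distance tends to one, and their equal-tailed credible intervals for $\mathcal L_n(f)$ become disjoint. Under any coupling, the two sampled functions are at $\|\cdot\|_{2,n}$-distance at least $r_n$ with probability tending to one.

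The main result of the paper is the following.

\begin{theorem}\label{thm:lower}
Assume the conditions of Section~\ref{sec:assumptions}, and let $\beta>0$ and $0<\delta<\gamma/2$. Suppose that either
\begin{enumerate}
\item[(B)] $g$ is the bump, or
\item[(G)] $g$ is the Gaussian and $a\ge90d^2\lceil8/\delta\rceil/\delta$.
\end{enumerate}
Let $p_n\to\infty$ with $p_n\le n^{1+\gamma-\delta}$. Then there is $f_0\in\mathcal C^\beta$ at which, along an infinite sequence of sample sizes, the posteriors are $r_n$-separated with
\[
r_n=n^{-\beta/(2\beta+d)-\delta}.
\]
\end{theorem}

For the bump, the critical exponent of $p$ over $\mathcal C^\beta$ is thus exactly
\[
1+\gamma=\frac{2\beta+2d}{2\beta+d},
\]
whatever the values of $\alpha$ and $a$. The worst-case error jumps at this exponent. Above it, the error is $o(n^{-1/2})$. For exponents between $\gamma$ and $1+\gamma$, it is as large as Theorem~\ref{thm:upper}(i) permits, up to an arbitrarily small power of $n$.

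A weaker bound holds for all mother functions.

\begin{theorem}\label{thm:any}
Assume only the conditions of Section~\ref{sec:assumptions}, and let $\beta>0$ and $0<\delta<\gamma/2$. Let $p_n\to\infty$ with $p_n\le n^{1-2\delta}$. Then the conclusion of Theorem~\ref{thm:lower} holds with
\[
r_n=n^{-\delta}\min\big\{p_n^{-1/2},\,n^{-\beta/(2\beta+d)}\big\}.
\]
\end{theorem}

In both theorems, no subsequence is needed if $f_0$ may vary with $n$ in a fixed H\"older ball (Proposition~\ref{pro:main}).

\subsection{Discussion}

The function behind Theorem~\ref{thm:lower} has two kinds of components, at well separated frequencies. \emph{Heavy} components are small on the design, but can be fitted economically only with weights of order nearly one. They push $T$ up to almost $n^\gamma$. \emph{Light} components need weights of order about $n^{-1/2}$, which then fall below the resolution $\sqrt{T/p}$ of the particles. As the signal is scaled up from zero, the two posteriors must therefore disagree at some amplitude.

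The cost comes from the common random scale $T$, and not from finiteness as such. The remark at the end of Section~\ref{sec:proof-general} shows that the fixed threshold used by \citet{Wolpert2011} only needs to be $o((n\log n)^{-1/2})$, whatever the smoothness.

Our results concern the invariant distribution of the sampler, not its mixing time, and we do not treat an unknown variance. For the Gaussian mother function with a fixed $a$, we do not determine the critical exponent. We show that it lies in $[1,1+\gamma]$ and tends to $1+\gamma$ as $a\to\infty$.

\section{Proofs of Section~\ref{sec:prior}}\label{sec:proof-coupling}

\begin{proof}[Proof of Proposition~\ref{pro:coupling}]
Item (i) follows from the marking theorem and the identity
\[
\int_0^\infty t^{-1}e^{-(1+x)t}(4\pi t)^{-1/2}e^{-u^2/(4t)}\,dt=|u|^{-1}e^{-\sqrt{1+x}\,|u|}.
\]

For (ii), $P=T^{-1}\sum_kt_k\delta_{\theta_k}$ is a Dirichlet process independent of $T\sim\Ga(\alpha,1)$. Hence $(X_i)$ is a P\'olya urn sequence, and given $(X_i)$ the measure $P$ is a Dirichlet process with base measure $\alpha F+\sum_i\delta_{X_i}$ \citep{Ferguson}. It follows that $V\sim\mathrm{Beta}(p,\alpha)$. It also follows that $V$ is independent of the urn and of the vector $(P\{X_j^*\}/V)_j$, which is conditionally Dirichlet with parameters $(n_j)_j$. In \eqref{eq:clusters}, the vector $(G_j/G)_j$ has this same conditional law and is independent of $G$. This proves (ii).

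For (iii), a change of variables shows that, given $S=s$, the ratio $(T-S)/S$ has density proportional to $y^{\alpha-1}(1+y)^{-p}e^{-sy}$. Dropping the decreasing factor $e^{-sy}$ can only increase the mean, which then equals $\alpha/(p-\alpha-1)$. The further conditioning on $W$ has no effect, by (ii).

For (iv), let $A>0$ be independent of $T$. The ratio of the densities of $TA$ and $T$ at $s$ is $\E[A^{-\alpha}e^{-s(1/A-1)}]$. For $A=V$, Jensen's inequality shows that it lies between $e^{-s\alpha/(p-1)}$ and $\E V^{-\alpha}=1+o(1)$. For $A=G/p$ it equals
\[
\frac{p^\alpha\Gamma(p-\alpha)}{\Gamma(p)}\;\E e^{-s(p/G'-1)},\qquad G'\sim\Ga(p-\alpha,1).
\]
The first factor tends to one. The second is at least $e^{-s(\alpha+1)/(p-\alpha-1)}$ by Jensen's inequality. Since $1-p/G'\le G'/p-1$, it is at most $e^{-s}(1-s/p)^{-p}\le e^{s^2/p}$ for $s\le p/2$.

For (v), the normalized restriction of $P$ to the missed atoms is a Dirichlet process with base measure $\alpha F$, independent of $(T,V)$. Hence $\E|Q-\widetilde Q|=2\alpha\,\E\sqrt{1-V}\lesssim p^{-1/2}$. Also
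\[
\E|\widetilde Q-\sqrt{TG/p}\,W|=\E[\sqrt T\,|W|]\;\E|\sqrt V-\sqrt{G/p}|\lesssim p^{-1/2},
\]
because $\E[\sqrt T\,|W|]\,\E\sqrt V=\E|\widetilde Q|\le2\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}

We use a standard consequence of Jensen's inequality. If a finite measure $\Pi'$ charges the ball $\mathcal B=\{\|f-f_0\|^2\le H\}$, then
\begin{equation}\label{eq:evidence}
\log\int_{\mathcal B}\Lambda\,d\Pi'\ge\log\Pi'(\mathcal B)-H/2+\langle Z,\bar v\rangle
\end{equation}
for a non-random vector $\bar v$ with $\|\bar v\|^2\le H$.

Let $H=n\epsilon_n^2$. Let $\PP$ and $\E$ refer to the construction of Section~\ref{sec:coupling}, with $Q_p=\sqrt{TG/p}\,W$. Chernoff's bound gives $\PP(TG/p>16H)\le2^\alpha e^{-4H}+e^{-p/4}\lesssim e^{-4H}$. By \eqref{eq:evidence}, Fubini's theorem and Markov's inequality, with $P_0$-probability tending to one,
\begin{equation}\label{eq:good}
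\begin{gathered}
\Ev\ge e^{-2H},\qquad
\E\big[\Lambda(Q)(e^{|Q|/2}+e^{T/2})\big]\le e^{H},\\
\E\big[\Lambda(Q_p)\Ind\{TG/p>16H\}\big]\le e^{-3H}.
\end{gathered}
\end{equation}
We fix data satisfying \eqref{eq:good}; all the bounds below are uniform in such data. Let $\pi=\Ev^{-1}\Lambda(Q)\cdot\PP$ be the exact posterior on the enlarged space. By \eqref{eq:good},
\begin{equation}\label{eq:size}
\pi[\,|Q|\,]\le6H,\qquad\pi(T>16H)\le e^{-5H}.
\end{equation}

\subsection{The residuals}

Put $u_0=\sqrt{\log n/n}$ and $\varsigma=\sqrt{n\log n}$. Let $\Sigma_Q(\theta)=\langle Y-f^Q,K_\theta\rangle$. Then
\[
\Lambda(Q+u\delta_\theta)=\Lambda(Q)\exp\{u\Sigma_Q(\theta)-u^2\|K_\theta\|^2/2\}.
\]
We apply the Mecke equation \citep[Theorem~4.1]{LP}, as is done in the Poisson calculus of \citet{James}. For $\Phi\ge0$ it gives
\begin{multline}\label{eq:mecke}
\pi\Big[\sum_k\Phi(u_k,\theta_k,Q-u_k\delta_{\theta_k})\Big]\\
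=\pi\Big[\iint\Phi(u,\theta,Q)\,e^{u\Sigma_Q(\theta)-u^2\|K_\theta\|^2/2}\,\nu(du)F(d\theta)\Big].
\end{multline}

\begin{lemma}\label{lem:score}
For $0\le v\le u_0$, we have $\pi\big[\int e^{v|\Sigma_Q(\theta)|}F(d\theta)\big]\le e^{Cv\varsigma}$.
\end{lemma}
\begin{proof}
Take $\Phi=\Ind\{u_0\le|u|\le2u_0\}$ in \eqref{eq:mecke}. By \eqref{eq:size}, the left side is at most $6H/u_0\le n^2$. On the right side, keep only the $u$ that have the sign of $\Sigma_Q(\theta)$. This gives the lower bound $c\,n^{-2\bar K^2}\pi[\int e^{u_0|\Sigma_Q|}dF]$. Since $u_0\varsigma=\log n$, the claim follows for $v=u_0$. Jensen's inequality gives it for smaller $v$.
\end{proof}

\subsection{The missed atoms}

\begin{lemma}\label{lem:missed}
In $\pi$-probability, $\varsigma\,|Q-\widetilde Q|\to0$ and $\Lambda(\widetilde Q)/\Lambda(Q)\to1$.
\end{lemma}
\begin{proof}
Given the Poisson process and its marks, atom $k$ is missed with probability $(1-t_k/T)^p\le e^{-pt_k/T}$. The conditional laws given $Q$ are the same under $\pi$ and $\PP$. So Proposition~\ref{pro:coupling}(i) yields
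\begin{equation}\label{eq:missed}
\pi(k\text{ is missed},\ T\le16H\mid Q)\le e^{-D|u_k|},\qquad D=\sqrt{1+p/(16H)}-1 .
\end{equation}
By assumption $D/\varsigma\to\infty$, that is, $Du_0/\log n\to\infty$.

There are at most $2|Q|/u_0$ atoms with $|u_k|>u_0/2$. By \eqref{eq:size} and \eqref{eq:missed}, the probability that one of them is missed is at most $e^{-5H}+12Hu_0^{-1}e^{-Du_0/2}$, which tends to zero.

Let $\Xi$ be the sum of $|u_k|(\varsigma+|\Sigma_Q(\theta_k)|)$ over the missed atoms with $|u_k|\le u_0/2$. Removing such an atom from $Q$ changes $\Sigma_Q(\theta_k)$ by at most $nu_0\bar K^2=\varsigma\bar K^2$. We apply in turn \eqref{eq:missed}, \eqref{eq:mecke}, the inequality $\varsigma+|x|\le\varsigma e^{|x|/\varsigma}$, and Lemma~\ref{lem:score}:
\begin{align*}
\pi[\Xi\,\Ind\{T\le16H\}]
&\lesssim\varsigma\int_0^{u_0/2}e^{-Du}\,\pi\Big[\int e^{(u+1/\varsigma)|\Sigma_Q|}\,dF\Big]du\\
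&\lesssim\varsigma\int_0^\infty e^{-(D-C\varsigma)u}\,du\lesssim\varsigma/D\to0 .
\end{align*}
Hence $\sum_{k\text{ missed}}|u_k|(\varsigma+|\Sigma_Q(\theta_k)|)\to0$ in $\pi$-probability. Both claims follow, since
\[
\log\frac{\Lambda(\widetilde Q)}{\Lambda(Q)}=-\sum_{k\text{ missed}}u_k\Sigma_Q(\theta_k)-\tfrac12\|f^{Q-\widetilde Q}\|^2
\]
and $\|f^{Q-\widetilde Q}\|\le\bar K\sqrt n\,|Q-\widetilde Q|$.
\end{proof}

\subsection{Conclusion}

Let $\pi'=\Ev^{-1}\Lambda(\widetilde Q)\Ind\{S\le16H\}\cdot\PP$. By Lemma~\ref{lem:missed} and \eqref{eq:size}, $d\pi'/d\pi\to1$ in $\pi$-probability.

Under $\PP$ and given $(S,W)$, the vector $f^{Q-\widetilde Q}$ is centred. By Proposition~\ref{pro:coupling}(iii), its expected squared norm is at most $2n\bar K^2\,\E[T-S\mid S,W]\lesssim nS/p$. Jensen's inequality gives
\[
\E[\Lambda(Q)\mid S,W]\ge\Lambda(\widetilde Q)\,e^{-CnS/p}.
\]
So the total mass of $\pi'$ is at most $e^{16CnH/p}=1+o(1)$. By Scheff\'e's argument, $\pi'-\pi\to0$ in total variation.

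Now $H=o(\sqrt p)$, because $H\lesssim n$. By Proposition~\ref{pro:coupling}(ii) and (iv), uniformly in the measurable set $A$,
\[
\pi'(\widetilde Q\in A)=(1+o(1))\,\Ev^{-1}\,\E\big[\Lambda(Q_p)\Ind\{Q_p\in A,\ TG/p\le16H\}\big].
\]
By \eqref{eq:good}, dropping the constraint on $TG/p$ changes the right side by $O(e^{-H})$. Therefore
\[
\sup_A\big|\pi(\widetilde Q\in A)-(\Ev_p/\Ev)\,\Pi_p(A\mid Y)\big|\to0 .
\]
Taking for $A$ the whole space gives $\Ev_p/\Ev\to1$. The law of $\widetilde Q$ under $\pi$ is thus within $o(1)$ of $\Pi_p(\cdot\mid Y)$ in total variation. A maximal coupling of these two laws, together with Lemma~\ref{lem:missed}, finishes the proof.\qed

\medskip\noindent\emph{Remark.} Suppose instead that $\widetilde Q$ is obtained by deleting the jumps with $|u_k|\le\tau_n$, where $\varsigma\tau_n\to0$. Then \eqref{eq:missed} holds up to a factor $e$, with $D=1/\tau_n$. The deleted part is centred and independent of $\widetilde Q$, and $\E\|f^{Q-\widetilde Q}\|^2\le\alpha\bar K^2n\tau_n^2\to0$. The same proof, with $\pi'=\Ev^{-1}\Lambda(\widetilde Q)\cdot\PP$, gives the conclusions of Theorem~\ref{thm:general} for this approximation.

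\section{Proof of Theorem~\ref{thm:upper}}

From now on, the conditions of Section~\ref{sec:assumptions} are in force. The two lemmas of this section follow the usual scheme \citep{GvdV}, and they are used again for the lower bounds.

\subsection{Prior mass}

Let $I_l\subset\{|u|>n^{-2}\}$ and $A_l\subset\X$, for $l=1,\dots,k$. Consider the event that $Q$ has exactly $k$ jumps larger than $n^{-2}$ in absolute value, that they can be listed with the $l$th in $I_l\times A_l$, and that the other jumps have total variation at most $1/n$. We have $\nu(|u|>n^{-2})\lesssim\log n$, and the small jumps have expected total variation at most $2\alpha n^{-2}$. So this event has probability at least
\begin{equation}\label{eq:poisson}
\frac{n^{-C}}{k!}\prod_{l=1}^k\nu(I_l)F(A_l).
\end{equation}
The factor $1/k!$ can be dropped if the $A_l$ are disjoint.

\begin{lemma}\label{lem:mass}
Let $f_*=\sum_{l=1}^kv_lK_{\theta_l}$, with $1\le k\le n$, $\sum_lv_l^2\lesssim1$, and frequencies bounded by $n$. Then $\Pi(\|f-f_*\|\le1)\ge n^{-Ck}$. The same holds for $\Pi_p$ if $k\le p\le n^2$.
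\end{lemma}
\begin{proof}
Let $I_l\subset\{|u|>n^{-2}\}$ be an interval of length $n^{-2}$ lying within $3n^{-2}$ of $v_l$. Let $A_l$ be the $n^{-3}$-neighbourhood of $\theta_l$ in $\X$. For $(u,\theta)\in I_l\times A_l$, we have $|uK_\theta-v_lK_{\theta_l}|\lesssim n^{-2}$ on $[-1,1]^d$. The claim for $\Pi$ now follows from \eqref{eq:poisson}.

For $\Pi_p$, fix $n_1,\dots,n_k\in\{\lfloor p/k\rfloor,\lceil p/k\rceil\}$ with sum $p$. Write $\alpha^{(p)}=\alpha(\alpha+1)\cdots(\alpha+p-1)$. By the Ewens formula, the clusters listed in random order have exactly these sizes with probability
\[
\frac{p!}{\alpha^{(p)}}\,\frac{\alpha^k}{k!\,n_1\cdots n_k}\ge n^{-Ck}.
\]
With conditional probability at least $c^k$, we have $T\in[1,2]$ and $G_l\in[n_l,2n_l]$ for all $l$. Given these variables, the weights in \eqref{eq:clusters} are independent centred normal variables with variances in $[1/k,16/k]$. The $l$th atom then falls in $I_l\times A_l$ for every $l$ with probability at least $n^{-Ck}\exp(-k\sum_lv_l^2)$.
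\end{proof}

\subsection{Sieve construction}

\begin{lemma}\label{lem:far}
There is a constant $C_1$ with the following property. Let $\log^2n\le H\le n$, and let $\Pi'$ be $\Pi$, or $\Pi_p$ with $p\le n^2$. Then, with $P_0$-probability tending to one uniformly in $f_0$, $H$ and $p$,
\[
\int_{\|f-f_0\|^2>C_1H\log n}\Lambda\,d\Pi'\le e^{-H}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of $f^Q$ such that $|Q|\le n^3$ and $Q$ is within $1/n$, in total variation, of a measure with at most $3H$ atoms. We claim that $\Pi'(\mathcal F^c)\le n^Ce^{-3H}$.

For $\Pi_p$, this follows from Proposition~\ref{pro:tails}. For $\Pi$, the number of jumps larger than $n^{-3}$ is Poisson with mean $O(\log n)$, and $\E e^{|Q|/2}=4^\alpha$. Moreover $\E\exp(n^3\sum_k|u_k|\Ind\{|u_k|\le n^{-3}\})\le C$. Markov's inequality then gives the claim. Consequently $\int_{\mathcal F^c}\Lambda\,d\Pi'\le e^{-2H}$ with probability tending to one.

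On the grid, every kernel can be written $g(x-\mu)\cos(\xi'\cdot x+\phi')$, with $\xi'\in[0,2\pi N]^d$ and $\phi'\in[0,2\pi]$. Rounding these parameters and the weights to multiples of $n^{-5}$ gives a $Cn^{-1/2}$-net of $(\mathcal F,\|\cdot\|)$ with at most $n^{CH}$ points. With probability tending to one, $\|Z\|\le2\sqrt n$ and $\langle Z,v-f_0\rangle\le C\sqrt{H\log n}\,\|v-f_0\|$ at every point $v$ of the net. In that case, for all $f\in\mathcal F$,
\[
\log\Lambda(f)\le C\sqrt{H\log n}\,(\|f-f_0\|+1)-\tfrac12\|f-f_0\|^2 .
\]
If $C_1$ is large, this is at most $-2H$ on the domain of integration.
\end{proof}

\subsection{Approximation of functions and conclusion}

Since $g(0)>0$, there are finitely many $\mu_l\in[-1,1]^d$ such that $g_*=\sum_lg(\cdot-\mu_l)$ is positive on $[-1,1]^d$. Extend $f_0/g_*$ to a $4$-periodic $\beta$-H\"older function. By Jackson's theorem, it is uniformly within $Cj_n^{-\beta}$ of a trigonometric polynomial of degree $j_n=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. The product of this polynomial with $g_*$ is a mixture of $O(j_n^d)$ kernels with phases in $\{0,\pi/2\}$. By Parseval's identity, the sum of its squared weights is bounded.

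Lemma~\ref{lem:mass} now gives
\[
\Pi(\|f-f_0\|^2\le H)\ge e^{-H},\qquad H=Cn^\gamma(\log n)^{1-\gamma},
\]
and the same bound for $\Pi_p$ when $n^\gamma\le p\le n^2$. Item (ii) follows from Theorem~\ref{thm:general}. Item (i) follows from \eqref{eq:evidence} and from Lemma~\ref{lem:far} applied with $3H$.\qed

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:any}}\label{sec:proof-lower}

We treat three cases together: cases (B) and (G) of Theorem~\ref{thm:lower}, and the setting of Theorem~\ref{thm:any}, which we call case (A). In all of them $p\le n^2$.

\begin{proposition}\label{pro:main}
Let $g_0$ be a finite mixture with $g_0(0)\ne0$. In each of the three cases, there are finite mixtures $h_n$ with $\|h_n\|_{\mathcal C^\beta}\to0$ such that \eqref{eq:separated} holds along all $n=(2N)^d$ when the true function is $g_0+h_n$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:any}]
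Start with $g^{(1)}=g$ and $n_0=1$. At step $j$, apply Proposition~\ref{pro:main} to $g^{(j)}$. Choose $n_j>n_{j-1}$ so large that both expectations in \eqref{eq:separated} exceed $1-1/j$, and that
\[
\|h_{n_j}\|_{\mathcal C^\beta}\le2^{-j-1}\min\{g(0),1/n_{j-1}\}.
\]
Set $g^{(j+1)}=g^{(j)}+h_{n_j}$, which is again a finite mixture that does not vanish at $0$. The limit $f_0$ belongs to $\mathcal C^\beta$, and $\|f_0-g^{(j+1)}\|_\infty\le1/n_j$. At sample size $n_j$, the laws of the data under $f_0$ and $g^{(j+1)}$ are within $n_j^{-1/2}$ in total variation. So \eqref{eq:separated} holds at $f_0$ along $(n_j)$.
\end{proof}

The rest of this section proves Proposition~\ref{pro:main}. We first build a function near which $\Pi_p$ has much less mass than $\Pi$. Upper bounds on prior mass are the usual route to posterior lower bounds \citep{Castillo}. Here the two logarithmic masses are of the same order, so their leading terms have to be tracked.

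\subsection{Construction}

Let $m=\lceil8/\delta\rceil$ in case (G), and $m=1$ otherwise. Fix
\[
0<\eta<\min\Big\{\frac{\delta}{300dm},\ \frac{\delta}{8\beta},\ \frac{1-\gamma}{d}\Big\}.
\]
We use $M$ light blocks and $M'$ heavy blocks, with the following values.
\[
\begin{array}{c|ccc}
 & M & M' & \lambda\\ \hline
\text{(A)} & \lfloor n^{-\delta/2}\min\{n^\gamma,n/p\}\rfloor & 0 & 1\\
\text{(B)} & \lfloor n^{\gamma-\delta/2}\rfloor & M & 1\\
\text{(G)} & \lfloor n^{\gamma-\delta/2}\rfloor & \lceil\eta M\rceil & \eta
\end{array}
\]
In all cases $n^\delta\le M\le n^{\gamma-\delta/2}$, and
\begin{equation}\label{eq:margin}
\min\{\lambda a\delta/(3d),\ \delta/10\}\ge30dm\eta .
\end{equation}
Put
\[
R=n^\eta,\qquad\omega=(2m+5)R\lceil(2M)^{1/d}\rceil,\qquad q=\omega^{-a},\qquad B=n^{-1/2}\log^{10}n .
\]
Note that $\omega/R\to\infty$ and $\omega=o(N)$.

Give each block $j$ its own frequency $\xi_j\in(2m+5)R\,\Z^d\cap[\omega,2\omega]^d$, and set
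\[
h_j(x)=\pm\re\big(e^{i\xi_j\cdot(x-\mu_*)}\,w(x)\big).
\]
The location $\mu_*$ and the envelope $w$ depend only on the type of the block.
\begin{itemize}
\item For a light block, $\mu_*=0$ and $w=Bg$.
\item For a heavy block in case (B), $\mu_*=(2-t,0,\dots,0)$ and $w=g(\cdot-\mu_*)$, where $e^{-1/t}=B$. Thus $t\sim2/\log n$.
\item For a heavy block in case (G), $\mu_*=(2,0,\dots,0)$ and
\[
w(x)=g(x-\mu_*)\big(2i\sin(t(x_1-2)/2)\big)^{m-1},\qquad\text{where } t^{m+1}=B .
\]
\end{itemize}
Each $h_j$ is a mixture of $m_j$ kernels with location $\mu_*$ and phase $0$. For the first two types, $m_j=1$ and the weight is $\pm B$ or $\pm1$. For the third type, $m_j=m$, the weights are signed binomial coefficients, and the frequencies are spaced by $t$ around $\xi_j$. Let $h=\sum_jh_j$ and $k=\sum_jm_j\le3M$.

The blocks of one type add up to $\re(wP)$, where $P$ is a trigonometric polynomial with at most $M$ coefficients, all of modulus one. By the Salem--Zygmund inequality \citep[Chapter~6]{Kahane}, the signs can be chosen so that $\|P\|_\infty\lesssim\sqrt{M\log n}$. By Bernstein's inequality, each differentiation of $P$ costs a factor at most $2\omega$.

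On $[-1,1]^d$, the derivatives of order $l\ge0$ of the three envelopes are respectively $O(B)$, $O(Bt^{-2l})$ and $O(B^{(m-1)/(m+1)})$. Each of these is $o(n^{-1/2+\delta/8}/\log n)$. Interpolating between integer orders, and using $\beta/d+1/2=1/(2\gamma)$, we get
\begin{equation}\label{eq:hnorm}
\|h\|\le\sqrt M\,n^{\delta/8},\qquad
\|h\|_{\mathcal C^\beta}\lesssim\omega^\beta\sqrt M\,n^{-1/2+\delta/8}\lesssim n^{\eta\beta-\delta/8}\to0 .
\end{equation}

\subsection{Near orthogonality}

On the grid, frequencies only matter up to sign and modulo $2\pi N\Z^d$. So we use the pseudo-distance
\[
\dd(\xi,\xi')=\min_\pm\ \dist_\infty(\xi\pm\xi',\,2\pi N\Z^d).
\]
Let $\ell=\log^{-5}n$ and $\Omega=[-1+\ell,1-\ell]^d$. Choose smooth functions $0\le\chi_\pm\le1$ whose derivatives of order $l$ are $O(\ell^{-l})$, as follows. The function $\chi_-$ equals one on $\Omega$ and is supported in $(-1,1)^d$. The function $\chi_+$ equals one on $[-1,1]^d$ and is supported in $[-1-\ell,1+\ell]^d$. Define
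\[
\langle f,f'\rangle_\pm=\frac1n\sum_{x\in N^{-1}\Z^d}\chi_\pm(x)f(x)f'(x),
\]
so that $\|f\|_-\le\|f\|_{2,n}\le\|f\|_+$.

Let $\psi=\chi_\pm\,g(\cdot-\mu)\,g(\cdot-\mu')$. The Poisson summation formula reads
\begin{equation}\label{eq:psf}
\frac1n\sum_{x\in N^{-1}\Z^d}\psi(x)e^{i\zeta\cdot x}=2^{-d}\sum_{z\in\Z^d}\int\psi(x)e^{i(\zeta-2\pi Nz)\cdot x}\,dx .
\end{equation}
Integrating by parts, the term of index $z$ is $O((\ell|\zeta-2\pi Nz|_\infty)^{-l})$ for every $l$. Hence the terms with $|\zeta-2\pi Nz|_\infty\ge R$ contribute at most $n^{-10}$ in total, uniformly in $\mu,\mu',\zeta$. In particular,
\begin{equation}\label{eq:orth}
|\langle K_\theta,K_{\theta'}\rangle_\pm|\le n^{-10}\qquad\text{whenever }\dd(\xi,\xi')\ge R .
\end{equation}

\subsection{Prior mass under the two priors}

Let $f_1=g_0+h$.

\begin{lemma}\label{lem:exact}
For some constant $C$,
\[
\log\Pi(\|f-f_1\|^2\le CM)\ge k\log q-22dm\eta M\log n .
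\]
\end{lemma}
\begin{proof}
We apply \eqref{eq:poisson} with one set $I\times A$ for each kernel of $f_1$. The sets $A$ will be disjoint.

Consider first a light block, or a heavy block in case (B), with weight $v$. Let $I$ be the interval between $v$ and $v(1+1/R)$. Let $A$ be the set of $\theta$ for which
\[
|\xi-\xi_j|_\infty,\qquad|\mu-\mu_*|_\infty,\qquad\phi,\qquad\dist(\xi\cdot\mu-\xi_j\cdot\mu_*,\,2\pi\Z)
\]
are all at most $1/R$. Since $\omega/R\to\infty$, the last constraint keeps a fraction $\gtrsim1/R$ of the admissible values of $\mu_1$. Thus $\nu(I)F(A)\gtrsim qR^{-2d-3}$. For $(u,\theta)\in I\times A$, on the support of $\chi_+$,
\[
|uK_\theta-h_j|\lesssim BR^{-1}\log^2n\le n^{-1/2}.
\]
In case (B) this uses that $g(\cdot-\mu)$ is $O(B)$ there, with gradient $O(Bt^{-2})$, because $\ell+1/R=o(t^2)$. There are at most $2M$ such blocks. By \eqref{eq:orth}, the sum of their errors has squared $\|\cdot\|_+$-norm $O(M/n)$.

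For the kernels of $g_0$, and those of the heavy blocks in case (G), take $I$ and $A$ as in the proof of Lemma~\ref{lem:mass}. Their total error is $O(1/n)$ in supremum norm, and so is the contribution of the small jumps. Each of these heavy kernels has $\nu(I)F(A)\gtrsim qn^{-6d-5}$, and there are at most $m\eta M+m$ of them. The kernels of $g_0$ cost a factor $n^{-C}$.

The logarithm of \eqref{eq:poisson}, without the factorial, is therefore at least
\[
k\log q-\{(4d+6)+(6d+5)m\}\,\eta M\log n-O(M),
\]
and the term in braces is at most $21dm$.
\end{proof}

\begin{lemma}\label{lem:particle}
We have
\[
\log\Pi_p(\|f-f_1\|^2\le M\log^4n)\le k\log q-23dm\eta M\log n .
\]
\end{lemma}
\begin{proof}
Let $\Upsilon=\sum_{j\le\kappa}U_j^2$, in the notation of \eqref{eq:clusters}. By Proposition~\ref{pro:tails}, we may assume that
\begin{equation}\label{eq:typical}
|Q_p|\le n^3,\qquad G\le2p+M\log^2n,\qquad\Upsilon\le M\log^2n .
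\end{equation}
Indeed, the complementary event has probability at most $e^{-cM\log^2n}$, whereas $|k\log q|\lesssim M\log n$. Suppose also that $f=f^{Q_p}$ satisfies $\|f-f_1\|^2\le M\log^4n$.

\smallskip\noindent\emph{Step 1: localization in frequency.}
Define the cells $\mathcal D_j=\{\theta:\dd(\xi,\xi_j)\le(m+2)R\}$. They are disjoint and contain no atom of $g_0$. Call block $j$ \emph{crowded} if $Q_p$ has more than $m_j$ atoms in $\mathcal D_j$.

If block $j$ is not crowded, then for some $l\in\{1,\dots,m+1\}$ the shell $lR<\dd(\xi,\xi_j)\le(l+1)R$ contains no atom of $Q_p$. Let $\Delta_j$ be the part of $f-f_1$ made of the kernels with $\dd(\xi,\xi_j)\le lR$. It consists of $-h_j$ and of at most $m_j$ kernels of $f$. Its frequencies are at distance at least $R$ from all the other frequencies of $f-f_1$. The total weight of $f-f_1$ is at most $2n^3$, so \eqref{eq:orth} gives
\[
\sum_{j\text{ not crowded}}\|\Delta_j\|_-^2\le\|f-f_1\|_-^2+O(n^{-4})\lesssim n^{-1}M\log^4n .
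\]

On the grid, we can write $\Delta_j=\pm\re(e^{i\xi_j\cdot(x-\mu_*)}(v_j-w))$, where
\[
v_j(x)=\sum_{l=1}^rc_l\,g(x-\mu_l)\,e^{i\zeta_l\cdot x},\qquad r\le m_j,\qquad|\zeta_l|_\infty\le(m+1)R,
\]
and the $|c_l|$ are the absolute weights of the atoms involved. Use the identity $(\re z)^2=(|z|^2+\re z^2)/2$ and apply \eqref{eq:psf}. The frequencies in $|z|^2$ are $O(R)$. Those in $z^2$ are $2\xi_j+O(R)$, so they are at distance at least $R$ from $2\pi N\Z^d$. Hence
\[
\|\Delta_j\|_-^2=2^{-d-1}\int\chi_-\,|v_j-w|^2+O(n^{-4}).
\]

Call a block \emph{fitted} if it is not crowded and $\int_\Omega|v_j-w|^2\le n^{-1}\log^6n$. By the bounds above, at most $M/\log n$ blocks are neither crowded nor fitted. Proposition~\ref{pro:blocks} gives three facts about fitted blocks.
\begin{itemize}
\item The cell of a fitted block contains exactly $m_j$ atoms.
\item The atom of a fitted light block has absolute weight at most $CB$.
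\item The atoms of a fitted heavy block have total absolute weight at least $n^{-\eta}$.
\end{itemize}

We bound the probability of each of the at most $3^{2M}$ classifications of the blocks by means of Proposition~\ref{pro:count}. Summing over the translates of a cell gives
\[
F(\mathcal D_j)\lesssim R^d\Big(\omega^{-a}+\sum_{z\in\Z^d\setminus\{0\}}|Nz|^{-a}\Big)\lesssim qR^d .
\]
So the measure $\nu_T$ of that proposition satisfies $\nu_T(\R)F(\mathcal D_j)\le\bar q$, where $\bar q=qR^{d+1}$. Since $\omega\ge RM^{1/d}$, $M\ge n^\delta$ and $a>d+1$, we have $\bar q\le n^{-a\delta/d}$. Put $k'=k-mM/\log n$.

\smallskip\noindent\emph{Step 2: at least $\lambda M/3$ blocks are crowded.}
Each crowded cell holds at least $m_j+1$ atoms, and each fitted cell holds $m_j$. Such a classification therefore has probability at most
\begin{equation}\label{eq:case1}
(1+p/\alpha)\,\bar q^{\,k'+\lambda M/3}\le(1+p/\alpha)\,\bar q^{\,k'}\,n^{-\lambda a\delta M/(3d)} .
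\end{equation}

\smallskip\noindent\emph{Step 3: fewer than $\lambda M/3$ blocks are crowded.}
Then at least $M/2$ light blocks are fitted, and in particular $p\ge M/2$.

In cases (B) and (G), at least $\lambda M/2$ heavy blocks are fitted. So $|Q_p|\gtrsim Mn^{-\eta}$, while $M/p\gtrsim n^{-1+\delta/2}$. In case (A), we have $|Q_p|\gtrsim\|f\|_{2,n}\ge\|g_0\|_{2,n}-o(1)\gtrsim1$, while $pM\le n^{1-\delta/2}$. In all cases, Proposition~\ref{pro:tails} and \eqref{eq:typical} give
\[
\frac Tp\ge\frac{|Q_p|^2}{2G\Upsilon}\ge\frac{|Q_p|^2}{8pM\log^4n}\gtrsim\frac{n^{-1+\delta/2-2\eta}}{\log^4n}.
\]
For such values of $T$, we have $B\sqrt{p/T}\le n^{-\delta/5}$, because $\eta<\delta/20$. Proposition~\ref{pro:count} then gives $\nu_T([-CB,CB])F(\mathcal D_j)\le\bar q\,n^{-\delta/5}$. Conditionally on any such $T$, the classification has probability at most
\begin{equation}\label{eq:case2}
(1+p/\alpha)\,\bar q^{\,k'}\,n^{-\delta M/10}.
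\end{equation}

Finally, $k'\log\bar q\le k\log q+6d\eta M\log n+O(M)$. We sum \eqref{eq:case1} and \eqref{eq:case2} over the classifications and use \eqref{eq:margin}. The logarithm of the total is at most $k\log q-24dm\eta M\log n+O(M)$, which proves the lemma.
\end{proof}

\subsection{From prior mass to separation}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
Let $H_0=Mn^{\delta/4}$ and $\rho=\sqrt{H_0}\,\log^2n$. Since $M\ge n^\delta$, we have $\rho\le M^{5/8}\log^2n$, and so $\rho^{3/2}=o(M)$. Let $\Pi^1$ and $\Pi^2$ be the restrictions of $\Pi$ and $\Pi_p$ to the ball $\{\|f-g_0\|\le\rho\}$.

Suppose that $f_0$ lies on the segment from $g_0$ to $f_1$. By \eqref{eq:hnorm}, $\|f_0-g_0\|^2\le H_0$. Since $p\to\infty$, Lemma~\ref{lem:mass} shows that both priors give mass at least $n^{-C}$ to $\{\|f-g_0\|\le1\}$. By \eqref{eq:evidence}, both marginal likelihoods then exceed $e^{-3H_0}$ with probability tending to one. Lemma~\ref{lem:far} with $H=4H_0$ shows that both posteriors concentrate on $\{\|f-g_0\|\le\rho\}$, uniformly over the segment. So it is enough to separate the posteriors based on $\Pi^1$ and $\Pi^2$.

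Define
\[
\mathcal G(f_0)=\E_0\log\int\Lambda\,d\Pi^1-\E_0\log\int\Lambda\,d\Pi^2 .
\]
At $f_0=g_0$, the first expectation is at most $0$ by Jensen's inequality. The second is at least $-C\log n$ by \eqref{eq:evidence}. So $\mathcal G(g_0)\le C\log n$.

At $f_0=f_1$, Lemma~\ref{lem:exact} and \eqref{eq:evidence} bound the first expectation from below by
\[
k\log q-22dm\eta M\log n-O(M).
\]
For the second, split the integral at $\|f-f_1\|^2=M\log^4n$. The expectation of the inner part is bounded by Lemma~\ref{lem:particle}. By Lemma~\ref{lem:far}, the outer part is at most $e^{-M\log^2n}$ with probability tending to one. Hence, with probability at least $1/2$,
\[
\log\int\Lambda\,d\Pi^2\le k\log q-23dm\eta M\log n+\log5 .
\]
The left side is a $2\rho$-Lipschitz function of $Z$. By the Gaussian Poincar\'e inequality, its mean exceeds this bound by at most $4\rho=o(M)$. We conclude that
\[
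\mathcal G(f_1)-\mathcal G(g_0)\ge dm\eta M\log n-O(M)\ge M .
\]

In particular, $L=\|h\|>0$. Apply Proposition~\ref{pro:convex} to the measures $\Pi^1$ and $\Pi^2$ translated by $-g_0$, with $e=h/L$. In its notation, $\psi_1(s)-\psi_2(s)=\mathcal G(g_0+se)$. We obtain $s\in[0,L]$ such that \eqref{eq:separated} holds at $g_0+(s/L)h$, with a gap of
\[
\frac{M}{4L\sqrt n}\ge\frac14\sqrt{M/n}\;n^{-\delta/8}\ge r_n .
\]
Take $h_n=(s/L)h$. Its H\"older norm tends to zero by \eqref{eq:hnorm}.
\end{proof}

\appendix

\section{The particle measure}

\begin{proposition}\label{pro:tails}
In \eqref{eq:clusters}, let $\Upsilon=\sum_{j\le\kappa}U_j^2$. Then $|Q_p|^2\le2TG\Upsilon/p$. For all $x>0$,
\[
\PP(\kappa>x)\lesssim p^{2\alpha}e^{-x},\qquad
\PP(\Upsilon>x)\lesssim p^{2\alpha}e^{-x/4},\qquad
\PP(G>2p+x)\le e^{-x/2}.
\]
Moreover, $\PP(|Q_p|>n^3)\lesssim p^{2\alpha}e^{-n^2/8}$.
\end{proposition}
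\begin{proof}
The first claim is the Cauchy--Schwarz inequality. The number $\kappa$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$, for $i\le p$. So $\E e^{\Upsilon/4}=\E\,2^{\kappa/2}\le\E e^\kappa\lesssim p^{2\alpha}$. Also $\E e^{G/2}=2^p$ and $\E e^{T/2}=2^\alpha$. Markov's inequality gives the three tail bounds. For the last claim, take $x=n^2/2$. If $T\le x$, $\Upsilon\le x$ and $G\le2p+x$, then $|Q_p|^2\le2x^2(2+x)\le n^6$.
\end{proof}

\begin{proposition}\label{pro:count}
Given $T$, let $\nu_T=\sum_{i=1}^p(\alpha/i)\,\nu_{T,i}$, where $\nu_{T,i}$ is the law of $\sqrt{T/p}$ times an $\SGa(i,1)$ variable. Then
\[
\nu_T(\R)\le\alpha(1+\log p),\qquad\nu_T([-x,x])\le3\alpha x\sqrt{p/T}.
\]
Let $I_j\subset\R$, let the sets $A_j\subset\X$ be disjoint, and let $r_j\ge0$ be integers. Given $T$, the probability that $Q_p$ has, for every $j$, at least $r_j$ atoms with weight in $I_j$ and position in $A_j$ is at most
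\[
(1+p/\alpha)\prod_j\big(\nu_T(I_j)F(A_j)\big)^{r_j}.
\]
\end{proposition}
\begin{proof}
The first bound is clear. By Fourier inversion, the density of $\SGa(i,1)$ is at most $(2\pi)^{-1}\int(1+iy^2)^{-1}dy=1/(2\sqrt i)$. Since $\sum_ii^{-3/2}<3$, this gives the second bound.

Let $b_l=\alpha^{(l)}/l!$. Given disjoint subsets of $\{1,\dots,p\}$, with sizes $i_1,\dots,i_r$ of sum $i$, are all clusters of the urn with probability $\alpha^r\prod_l(i_l-1)!\,\alpha^{(p-i)}/\alpha^{(p)}$. So the expected number of ordered $r$-tuples of distinct clusters with these sizes is
\[
\frac{b_{p-i}}{b_p}\prod_{l=1}^r\frac{\alpha}{i_l},
\]
which is the formula of \citet{Watterson}. If $\alpha\ge1$, then $b_{p-i}\le b_p$. If $\alpha<1$, then $b_{p-i}\le1$ and $b_p\ge\alpha/p$. In both cases $b_{p-i}/b_p\le1+p/\alpha$.

Given $T$ and the partition, the atoms are independent, and a cluster of size $i$ has law $\nu_{T,i}\times F$. Take $r=\sum_jr_j$, sum over the sizes, and apply Markov's inequality.
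\end{proof}

\section{Auxiliary results}

The first result uses the notation of Section~\ref{sec:proof-lower}. Note that $n^{-1}\log^6n=B^2\log^{-14}n$.

\begin{proposition}\label{pro:blocks}
Let $w$ be the envelope of a block $j$. Let $v(x)=\sum_{l=1}^rc_l\,g(x-\mu_l)e^{i\zeta_l\cdot x}$, with $0\le r\le m_j$, $c_l\in\mathbb C$, $\mu_l\in[-2,2]^d$ and $\zeta_l\in\R^d$. Suppose that $\|v-w\|_{L^2(\Omega)}\le B\log^{-7}n$. Then, for $n$ large, $r=m_j$. Moreover, $|c_1|\le CB$ if the block is light, and $\sum_l|c_l|\ge n^{-\eta}$ if it is heavy.
\end{proposition}
\begin{proof}
\emph{Light blocks.} Since $g(0)>0$, the function $v$ cannot vanish identically on $[-1/2,1/2]^d$. So $r=1$. Suppose that $|c_1|/B\to\infty$ along a subsequence, on which we may assume that $\mu_1\to\mu$. Then $\|g(\cdot-\mu_1)\|_{L^2(\Omega)}\to0$, so $g(\cdot-\mu)$ vanishes on $[-1,1]^d$. But then $v$ vanishes on $[-1/2,1/2]^d$ for large $n$, a contradiction.

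For heavy blocks, we use Fubini's theorem to fix $(x_2,\dots,x_d)\in[-1/2,1/2]^{d-1}$ such that the same $L^2$ bound holds on the corresponding segment of $\Omega$.

\smallskip\noindent\emph{Heavy blocks, case (B).} Taking moduli, we find $\mu\in\R$ and $0\le b\lesssim|c_1|$, with $b=0$ if $r=0$, such that
\[
\|b\,\bar g(\cdot-\mu)-\bar g(\cdot-2+t)\|_{L^2(-1+\ell,\,1-\ell)}\lesssim B\log^{-7}n .
\]
Recall that $t\asymp1/\log n$ and $\ell=o(t^4)$. So there are points $y\in[1-2t^4,1-t^4]$ and $y'\in[1-t^2-t^4,1-t^2]$ at which the difference is $o(B)$. At these points, $\bar g(\cdot-2+t)$ equals $B(1+o(1))$ and $e^{-1}B(1+o(1))$ respectively. Hence $b>0$ and $r=1$.

It also follows that the numbers $z=1/\varphi(y-\mu)$ and $z'=1/\varphi(y'-\mu)$ satisfy
\[
z=1/t+\log b+o(1),\qquad z'=z+1+o(1).
\]
Since $\varphi$ is $1$-Lipschitz and $|y-y'|\le t^2$,
\[
1+o(1)=z'-z=zz'\,(1/z-1/z')\le(tz')^2 .
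\]
Thus $t\log b\ge-o(1)$, which means that $b\ge n^{-o(1)}$.

\smallskip\noindent\emph{Heavy blocks, case (G).} Divide by $g(x-\mu_*)(it)^{m-1}$, and put $y=x_1-2\in I=[-5/2,-3/2]$. Since $B=t^{m+1}$, we obtain an exponential sum $E(y)=\sum_{l\le r}b_le^{z_ly}$ with
\[
\|E-y^{m-1}\|_{L^2(I)}\lesssim t^2,\qquad-4\le\re z_l\le0,\qquad|b_l|\lesssim|c_l|\,t^{1-m}.
\]
The sign of $\re z_l$ comes from the constraint $\mu_l\in[-2,2]^d$.

As in Prony's method, let $P(z)=\prod_{l\le r}(z-z_l)=\sum_{j=0}^mP_jz^j$, so that $P(\partial)E=0$. Fix test functions $\psi_0,\dots,\psi_{m-1}$, supported in the interior of $I$, such that $\int\psi_j\,\partial^l(y^{m-1})\,dy=\Ind\{j=l\}$ for all $l\ge0$. For $j<m$, integration by parts gives
\[
|P_j|=\Big|\int(y^{m-1}-E)\,P(-\partial)\psi_j\,dy\Big|\lesssim t^2\max_{l\le m}|P_l| .
\]
Since $t\to0$, the maximum can only be attained at $l=m$. So $r=m$, $P_m=1$, and $|P_j|\lesssim t^2$ for all $j<m$.

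It follows that $\sum_lz_l=-P_{m-1}$ and $\sum_lz_l^2=P_{m-1}^2-2P_{m-2}$ are both $O(t^2)$. The real parts of the $z_l$ all have the same sign, so each of them is $O(t^2)$. Then
\[
\sum_l(\im z_l)^2=\sum_l(\re z_l)^2-\re\sum_lz_l^2\lesssim t^2,
\]
and hence $|z_l|\lesssim t$ for every $l$. Finally,
\[
1=\int\psi_{m-1}\,\partial^{m-1}E\,dy+O(t^2),\qquad
\sup_I|\partial^{m-1}E|\lesssim\sum_l|b_l|\,t^{m-1}\lesssim\sum_l|c_l| .
\]
So $\sum_l|c_l|\gtrsim1$.
\end{proof}

The last result turns a gap between marginal likelihoods into a separation of posteriors. It combines two known ideas. One is integration along the signal strength, as in mismatched estimation \citep{Verdu}. The other is the convexity argument for self-averaging in spin glasses \citep[see][]{Panchenko}.

\begin{proposition}\label{pro:convex}
Let $\Pi^1$ and $\Pi^2$ be non-zero finite measures on $\{v\in\R^n:\|v\|\le\rho\}$, where $\rho\ge1$. Let $e$ be a unit vector and $Z\sim\mathrm N(0,I)$. Let $\pi_s^i$ be the posterior under $\Pi^i$ for the observation $se+Z$, and put
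\[
\Psi_i(s)=\log\int e^{\langle se+Z,v\rangle-\|v\|^2/2}\,\Pi^i(dv),\qquad\psi_i(s)=\E\Psi_i(s).
\]
Suppose that $(\psi_1-\psi_2)(L)-(\psi_1-\psi_2)(0)\ge M>0$ for some $0<L\le\rho$. Then there are $s\in[0,L]$ and $c\in\R$ such that
\[
\E\,\pi_s^1\big(\langle e,v\rangle<c+M/(4L)\big)+\E\,\pi_s^2\big(\langle e,v\rangle>c\big)\le144\,\rho^{3/2}/M .
\]
\end{proposition}
\begin{proof}
We drop the index $i$ for a moment. Under $\pi_s$, the variable $\langle e,v\rangle$ has mean $\Psi'(s)\in[-\rho,\rho]$ and variance $\Psi''(s)$. Hence $\int_0^L\sqrt{\Psi''}\le\sqrt{2L\rho}\le2\rho$.

The function $Z\mapsto\Psi(s)$ is $\rho$-Lipschitz, so $\E|\Psi(s)-\psi(s)|\le\rho$ for all real $s$. By convexity, for $b>0$,
\[
|\Psi'(s)-\psi'(s)|\le\psi'(s+b)-\psi'(s-b)+\frac1b\sum_{s'\in\{s-b,\,s,\,s+b\}}|\Psi(s')-\psi(s')| .
\]
Taking $b=\sqrt\rho$ gives $\int_0^L\E|\Psi'-\psi'|\le4b\rho+3L\rho/b\le7\rho^{3/2}$.

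Define
\[
\mathcal R(s)=\sum_{i=1}^2\E\,\pi_s^i\big[\,|\langle e,v\rangle-\psi_i'(s)|\,\big].
\]
The two bounds above give $\int_0^L\mathcal R\le18\rho^{3/2}$. Since $\int_0^L(\psi_1'-\psi_2')\ge M$, there is $s\in[0,L]$ at which
\[
\Delta:=\psi_1'(s)-\psi_2'(s)\ge\frac{M}{2L}+\frac{M}{36\rho^{3/2}}\,\mathcal R(s).
\]
Take $c=\psi_2'(s)+\Delta/4$. Each of the two events in the statement implies $|\langle e,v\rangle-\psi_i'(s)|>\Delta/4$ for the corresponding $i$. By Markov's inequality, the sum of their probabilities is at most $4\mathcal R(s)/\Delta\le144\rho^{3/2}/M$.
\end{proof}

\end{document}
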